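\documentclass[3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\out}{\operatorname{out}}

\begin{document}
\begin{frontmatter}
\title{The time needed to pebble a Directed Acyclic Graph\\ in separator-size space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the time-space tradeoff for pebbling $n$-vertex DAGs whose $k$-vertex subgraphs have separators of size $O(k^\alpha)$, for any fixed $0<\alpha<1$ and in-degree at most $n^{\alpha/2}$. With $Rn^\alpha$ pebbles, where $R$ ranges from a large constant to $n$, the worst-case number of moves is $n^{\Theta(1+\log(\log n/\log R))}$. Thus $O(n^\alpha)$ pebbles cost $n^{\Theta(\log\log n)}$ moves, and polynomial time needs $n^{\alpha+\Omega(1)}$ pebbles. For $\alpha=1/2$ the hard DAGs have in-degree $2$ and at most one crossing per edge. In contrast, every planar DAG of maximum in-degree $d$, and every such DAG that excludes a fixed minor, can be pebbled with $O(\sqrt n)+d$ pebbles in polynomial time, even reversibly. For every $\varepsilon>0$ and $C\sqrt n\le S\le n$, with $C$ depending on $\varepsilon$ and the minor, $S+d$ pebbles and $O(n^{2+\varepsilon}/S)$ moves suffice. For planar DAGs this is optimal up to the constant $C$ and the factor $n^\varepsilon$.
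\end{abstract}
\end{frontmatter}

\section{Introduction}

The \emph{pebble game}~\cite{PH} measures the memory needed by a straight-line program when values may be discarded and recomputed. The program is a Directed Acyclic Graph (DAG), a pebble is a stored value, and a value can be computed only while its operands are stored. The \emph{space} of a schedule is the largest number of pebbles it uses, and its \emph{time} is its number of moves.

For $n$ vertices and bounded in-degree, the worst-case space is $\Theta(n/\log n)$~\cite{HPV,PTC}, and Lengauer and Tarjan~\cite{LenT} determined how the time grows as the space approaches this limit. Bilardi and De Stefani~\cite{BD} proved that $O(m/\log m+d)$ pebbles suffice for $m$ edges and maximum in-degree $d$.

Far less space is needed when the DAG has small separators. Lipton and Tarjan~\cite{LT} pebbled planar DAGs with $O(\sqrt n+d\log n)$ pebbles. The \emph{challenging vertices} technique of~\cite{BD} lowers this to $O(\sqrt n+d)$, which is optimal~\cite{Cook}. Both schedules re-evaluate the pieces once per separator vertex, at each of $\Theta(\log n)$ levels of recursion, so their time bound is $n^{O(\log n)}$. To obtain polynomial time, Lipton and Tarjan used $O(n^{2/3}+d)$ pebbles. This leaves a basic question: can the space that separators promise be attained in polynomial time?

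This work shows that the answer is no for separators in general, and yes for planar DAGs.

First, fix $0<\alpha<1$ and consider DAGs of in-degree at most $n^{\alpha/2}$ whose $k$-vertex subgraphs have separators of size $O(k^\alpha)$. With $Rn^\alpha$ pebbles, for $R$ between a large constant and $n$, the worst-case time is
\[
n^{\Theta(\Lambda(n,R))},\qquad\text{where}\qquad \Lambda(n,R)=1+\log\frac{\log n}{\log R}
\]
(Theorems~\ref{thm:sepupper} and~\ref{thm:seplower}). For $\alpha=1/2$ the lower bound holds for DAGs of in-degree $2$ that are \emph{1-planar}, that is, drawable with at most one crossing per edge. Hence no argument that uses only separators can pebble planar DAGs in polynomial time with $n^{1/2+o(1)}$ pebbles.

Second, every DAG that excludes a fixed minor can be pebbled with $O(\sqrt n)+d$ pebbles in $O(n^{3/2+\varepsilon})$ moves. More generally, $S+d$ pebbles and $O(n^{2+\varepsilon}/S)$ moves suffice for $C\sqrt n\le S\le n$, where the constants depend on $\varepsilon$ and the minor (Theorem~\ref{thm:minor}). Some planar DAGs need $\Omega(n^2/S)$ moves (Theorem~\ref{thm:snake}). A single crossing per edge therefore changes the time in space $O(\sqrt n)$ from polynomial to $n^{\Theta(\log\log n)}$.

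The upper bounds use decompositions whose parts may overlap, and which allow challenging vertices to be pebbled in a few large batches. They hold for reversible schedules. As an application, DAGs of genus $g\ge1$ can be pebbled in polynomial time with $O(\sqrt{gn}+d)$ pebbles, with constants independent of $g$.

\section{Preliminaries}

Logarithms are to base $2$. Degrees, components, minors and separators refer to the underlying undirected graph. We write $|H|$ for the number of vertices of $H$, $H[U]$ for the sub-DAG induced by $U$, and $H-X$ for the result of deleting $X$. The set of vertices outside $A$ with a neighbor in $A$ is $\Gamma(A)$.

A move either places a pebble on a vertex whose predecessors all carry pebbles, or removes a pebble. A \emph{full} schedule starts with no pebbles and pebbles every vertex at some time. Our lower bounds also allow a pebble to slide from a predecessor, as in~\cite{BD}; our upper bounds never slide. The lower bounds rest on one observation.

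\begin{itemize}
\item[(P)] If a directed path is pebble-free at some moment and its last vertex is pebbled later, then all its vertices are pebbled in between, and they receive their first pebbles in the order of the path.
\end{itemize}

A schedule is \emph{reversible}~\cite{Bennett} if it removes a pebble only when all predecessors of the vertex carry pebbles. Such a schedule can be run backwards. A \emph{clean} schedule is a full reversible schedule that ends with no pebbles. Every DAG $H$ has one of space $|H|$ and time $2|H|$, which we call trivial. To run a clean schedule \emph{keeping} a set $Y$ is to skip every move on a vertex of $Y$ once that vertex carries a pebble. The result is reversible, uses at most $|Y|$ more pebbles, and ends with exactly $Y$ pebbled.

A graph is \emph{$(\alpha,\beta)$-separable} if each subgraph with $k$ vertices has a set of at most $\beta k^\alpha$ vertices whose deletion leaves components with at most $2k/3$ vertices. We use the following known facts.

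\begin{itemize}
\item[(F1)] In an $(\alpha,\beta)$-separable graph with $n$ vertices, for any $r\ge1$, deleting $O_{\alpha,\beta}(n/r^{1-\alpha})$ vertices leaves components with at most $r$ vertices. This is the standard recursive use of separators~\cite{LT}.

\item[(F2)] A $K_t$-minor-free graph with $n$ vertices has $O_t(n)$ edges~\cite{Mader} and is $(1/2,O_t(1))$-separable~\cite{AST}.

\item[(F3)] For each $t$ there is $\mu\ge1$ with the following property~\cite{AGGNT,Filtser}. A $K_t$-minor-free graph with nonnegative edge lengths has, for each $D>0$, a random partition into parts that induce connected subgraphs of diameter at most $D$, such that any given ball of radius $r$ meets more than one part with probability at most $\mu r/D$.

\item[(F4)] Order the vertices of a graph along a line, and say that two edges \emph{cross} if their four endpoints interleave. If each edge crosses at most $\chi$ others, the treewidth is $O(\chi+1)$~\cite{WT}.

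\item[(F5)] For all large $N$ there is a DAG on $\{1,\dots,N\}$, with edges directed upwards and degrees $O(\log N)$, in which deleting any $N/400$ vertices leaves a directed path with at least $0.99N$ vertices.
\end{itemize}

For (F5), Alwen, Blocki and Pietrzak~\cite[Theorem 4.1]{ABP}, sharpening~\cite{EGS}, give such a DAG with in-degree $O(\log N)$ that tolerates $N/200$ deletions. At most $N/400$ of its vertices have out-degree above $400$ times the maximum in-degree. We remove the edges leaving those vertices.

\section{Overlapping decompositions}

An \emph{overlapping decomposition} of a DAG $H$ with \emph{budget} $b$ is a sequence $(C_1,A_1),\dots,(C_M,A_M)$ with three properties:
\begin{itemize}
\item the \emph{batches} $C_i$ partition the vertices, and no edge goes from a later batch to an earlier one;
\item $C_i\subseteq A_i\subseteq C_1\cup\dots\cup C_i$;
\item at most $b$ vertices outside $A_i$ have a successor in $A_i$.
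\end{itemize}
The parts of a budget decomposition~\cite{BD} are disjoint. Here $A_i$ may include old vertices, which are recomputed so that fewer values have to be supplied from outside.

\begin{lemma}\label{lem:compose}
Let $H$ have such a decomposition and let $X$ be a set of vertices. Suppose that $H-X$ has a clean schedule of time $T_0$ and each $H[A_i]$ has one of time $T_i$, all of space at most $S$. Then $H$ has a clean schedule of space at most $S+b+|X|$ and time at most $4MT_0+2\sum_{i=1}^M T_i$.
\end{lemma}
\begin{proof}
Let $P_i=C_1\cup\dots\cup C_{i-1}$, and let $I_i$ be the set of vertices outside $A_i$ with a successor in $A_i$. Then $I_i\subseteq P_i$. Stage $i$ starts with exactly $X\cap P_i$ pebbled and has three steps.
\begin{enumerate}
\item Run the schedule for $H-X$, restricted to $P_i$, keeping $I_i\setminus X$. This is legal in $H$, because $P_i$ is closed under predecessors and $X\cap P_i$ is pebbled.
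\item Run the schedule for $H[A_i]$, keeping $X\cap A_i$. This is legal because $I_i$ is pebbled.
\item Run step 1 backwards.
\end{enumerate}
Stage $i$ pebbles every vertex of $C_i$ and ends with exactly $X\cap P_{i+1}$ pebbled. After stage $M$, run all stages backwards. The bounds follow.
\end{proof}

The next lemma is the challenging vertices lemma of~\cite{BD}, in reversible form.

\begin{lemma}[Challenging vertices]\label{lem:challenging}
Let $H$ have maximum in-degree $d$. If $H-W$ has a clean schedule of space $S'$ and time $T'$, then $H$ has one of space at most $S'+2|W|+d+1$ and time $O((|W|+1)(T'+1))$.
\end{lemma}
\begin{proof}
Fix a topological order. Make each vertex of $W$ a batch, with $A_i=C_i$. Make each maximal run of other vertices a batch, with $A_i=(C_1\cup\dots\cup C_i)\setminus W$. There are at most $2|W|+1$ batches and the budget is $\max\{d,|W|\}$. Each $H[A_i]$ is a single vertex, or is pebbled by restricting the schedule for $H-W$. Apply Lemma~\ref{lem:compose} with $X=W$.
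\end{proof}

\section{The tradeoff for DAGs with small separators}

In this section $0<\alpha<1$ is fixed, and constants may depend on $\alpha$ and $\beta$.

\begin{theorem}[Upper bound for separable DAGs]\label{thm:sepupper}
For each $\beta$ there is $R_0$ such that, for $R_0\le R\le n$, every $(\alpha,\beta)$-separable DAG with $n$ vertices and in-degree at most $n^{\alpha/2}$ has a clean schedule of space at most $Rn^\alpha$ and time $n^{O(\Lambda(n,R))}$.
\end{theorem}
\begin{proof}
Put $n_0=n$ and $n_p=n/r_p$, where $r_p=R^{(1+\alpha)^{p-1}}$ for $p\ge1$. The first $p$ with $n_p\le n^\alpha$ is $O(\Lambda(n,R))$, and sub-DAGs of that size are pebbled trivially.

Given a sub-DAG with at most $n_p$ vertices, use (F1) to find a set $W$ that leaves components with at most $\max\{n_{p+1},1\}$ vertices. Pebble these recursively, one after another, and apply Lemma~\ref{lem:challenging}. Each level multiplies the time by $n^{O(1)}$. We have $|W|=O(R^{1-\alpha}n^\alpha)$ for $p=0$ and $|W|=O(r_p^{-\alpha^2}n^\alpha)$ for $p\ge1$. The in-degree terms total $O(n^{\alpha/2}\Lambda(n,R))$. So the space is $O(R^{1-\alpha}n^\alpha)$, which is at most $Rn^\alpha$ for large $R$.
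\end{proof}

We now show that each level of this recursion must cost a polynomial factor.

\subsection{The hard DAG}

Let $n$ be large and let $R\ge\log n$ be a power of two. Put $\gamma=1/\alpha-1$. Let $N$ and $L$ be the largest powers of two with $N\le n^\alpha$ and $L\le N^{\gamma/(2+4\gamma)}$. Fix an integer $a\ge2$ with $\gamma a\ge5+1/\alpha$, and put
\[
e_j=a^{j+1},\qquad N_j=N/R^{e_j},\qquad q_j=R^{e_{j+1}+2}.
\]
Let $J$ be the largest integer with $R^{e_J}\le L^{1/4}$, and assume $J\ge1$. For $0\le j\le J$ we have $N_j\ge\sqrt N\ge L^2$. Let $D_j$ be the DAG of (F5) with $N_j$ vertices.

A \emph{module} of level $J$ consists of $N_J$ isolated vertices, its \emph{outputs}. For $j<J$, a module of level $j$ consists of $q_j$ disjoint modules of level $j+1$, its \emph{children}, together with the following parts.
\begin{itemize}
\item \emph{Blocks.} Split the outputs of each child into groups of $L$. For each group create a block, said to be \emph{fed} by that child. The block contains $L$ \emph{relays}, and each output of the group has an edge to its own relay. The module has $P=q_jN_{j+1}/L=R^2N/L$ blocks, numbered modulo $P$.

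\item \emph{Rows.} For each vertex $v$ of $D_j$, block $v\bmod P$ contains a directed path, \emph{row} $v$. The row has one vertex for each edge of $D_j$ entering $v$, followed by $L$ \emph{reading} vertices. Each relay of the block has an edge to its own reading vertex of the row. For each edge $(u,v)$ of $D_j$, the last vertex of row $u$ has an edge to the corresponding vertex of row $v$.
\end{itemize}
The outputs of the module are the last vertices of its rows. The graph is acyclic and has in-degree $2$. Each block has $N_j/P=L/R^{e_j+2}$ rows, a number between $\sqrt L$ and $L$. The blocks fed by one child contain $N_j/q_j\le N_{j+1}$ rows.

Lay out a module on a line by listing, for each child in turn, the layout of the child followed by the blocks it feeds. The vertices of a block are consecutive. Take one module of level $0$, and let $\chi(e)$ be the number of edges that cross the edge $e$. The DAG $G^*$ is obtained by subdividing each edge $e$ with $\lceil(\chi(e)+1)^\gamma\rceil$ new vertices.

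\begin{lemma}\label{lem:shape}
$G^*$ has at most $n$ vertices and is $(\alpha,\beta)$-separable for some $\beta=\beta(\alpha)$. If $\alpha=1/2$, it is 1-planar.
\end{lemma}
\begin{proof}
\emph{Crossings.} A module of level $j$ \emph{owns} the edges that come from its copy of $D_j$ and the edges from its outputs to relays. There are $O(N_j\log n)$ of them. Every edge without an owner lies inside a block. Only $O(L^2)$ edges have an endpoint in a given block, so such an edge has $\chi=O(L^2)$.

The \emph{span} of a module is its layout together with the blocks it feeds. It is an interval that contains all edges the module owns. If two edges with different owners cross, each has an endpoint in the span of the other's owner. One owner is then a child of the other, and the parent's edge has an endpoint in a block fed by that child.

Hence an edge owned by a module of level $j$ crosses only the following edges: those with the same owner; those owned by at most two children; those owned by the parent and incident with the at most $N_j$ rows in blocks that the module feeds; and those inside at most two blocks. It therefore has $\chi=O(N_j\log n)$.

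\emph{Size.} After subdivision, a module of level $j$ without its children contributes
\[
O\bigl((N_j\log n)^{1+\gamma}+N_jL^{1+2\gamma}\bigr)=O\bigl((N_jR)^{1/\alpha}\bigr)
\]
vertices, because $L^{1+2\gamma}\le N^{\gamma/2}\le N_j^\gamma$. Level $j$ has $R^{\sum_{i=1}^j(e_i+2)}$ modules, so it contributes $O(nR^{z})$ vertices, where $z=\sum_{i=1}^j(e_i+2)-(e_j-1)/\alpha$. For $j=0$ we have $z\le-1$. For $j\ge1$ the sum is at most $e_j+4a^j$, so $z\le(4-\gamma a)a^j+1/\alpha\le-1$. There are $O(\log\log n)$ levels and $R\ge\log n$, so the total is at most $n$.

\emph{Separators.} Take a subgraph with $k$ vertices. If it contains the whole path of an edge with $\chi(e)>k^\alpha$, that path has more than $k^{\alpha\gamma}=k^{1-\alpha}$ inner vertices. So there are at most $k^\alpha$ such paths. Delete one inner vertex from each. Apart from pendant and isolated paths, what remains is a subdivision of a graph with at most $k^\alpha$ crossings per edge. By (F4) it has treewidth $O(k^\alpha)$, and hence a separator of that size.

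\emph{Drawing.} If $\alpha=1/2$ then $\gamma=1$. Draw the edges as semicircles in general position, and put a subdivision vertex between any two consecutive crossings on an edge.
\end{proof}

\subsection{The lower bound}

From now on, rows and edges include their subdivision vertices. The \emph{zone} of a module consists of its outputs, its rows, the inner vertices of the edges it owns, and, in the blocks it feeds, the relays and the inner vertices of the edges leaving them. The zones of siblings are disjoint.

A \emph{period} is a sequence of consecutive moves. It is \emph{demanding} for a module of level $j$ if the zone holds at most $N_j/400$ pebbles at its start and at least half of the outputs receive a pebble during it.

\begin{lemma}\label{lem:demand}
Let $j<J$. In a schedule for $G^*$ of space at most $Rn^\alpha$, a demanding period for a module of level $j$ contains at least $\sqrt L/4$ disjoint periods, each demanding for some child.
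\end{lemma}
\begin{proof}
Delete from $D_j$ each vertex $v$ such that, at the start of the period, a pebble lies on row $v$ or inside an edge that enters it from another row. By (F5), a path $\pi$ with $0.99N_j$ vertices survives. It lifts to a pebble-free path of $G^*$ through the reading vertices of all its rows.

At least $0.49N_j$ outputs on $\pi$ are pebbled during the period, so one of them has index $v\ge0.49N_j$. By (P), the lifted path up to output $v$ is pebbled in order.

Split $\{1,\dots,N_j\}$ into $w=N_j/P\ge\sqrt L$ \emph{windows} of $P$ consecutive indices. A window has one row in each block. At most $w/10$ windows have more than a tenth of their indices off $\pi$. Hence at least $0.39w-1\ge w/4$ windows lie within $\{1,\dots,v\}$ and have nine tenths of their indices on $\pi$. For each of them, take the shortest period that contains the first pebbling of every reading vertex in its rows on $\pi$. These periods are disjoint.

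Fix such a window. For at least $q_j/2$ children, four fifths of the blocks fed by the child contain a row of the window that is on $\pi$. At the start of the window's period there are at most $2RN$ pebbles. So fewer than $800R^{e_{j+1}+1}<q_j/2$ children have more than $N_{j+1}/400$ pebbles in their zones. Choose a child that has the first property and not the second.

At least $0.8N_{j+1}$ of its outputs are joined, by disjoint paths in its zone, to predecessors of reading vertices that are pebbled in the window's period. At most $N_{j+1}/400$ of these paths hold a pebble at the start of that period. By (P), more than half of the child's outputs receive a pebble during it.
\end{proof}

\begin{theorem}[Lower bound for separable DAGs]\label{thm:seplower}
There is $\beta=\beta(\alpha)$ such that, for all large $n$ and $2\le R\le n$, some $(\alpha,\beta)$-separable DAG with $n$ vertices and in-degree at most $2$ requires $n^{\Omega(\Lambda(n,R))}$ moves in every full schedule of space at most $Rn^\alpha$. For $\alpha=1/2$ the DAG is 1-planar.
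\end{theorem}
\begin{proof}
If $\Lambda(n,R)$ is below a suitable constant, $n$ isolated vertices suffice. Otherwise replace $R$ by the least power of two that is at least $\max\{R,\log n\}$. This changes $\Lambda$ by at most a constant factor. Since $L=n^{\Omega(1)}$, we have $J\ge1$ and $J=\Omega(\Lambda(n,R))$.

Pad $G^*$ with isolated vertices to size $n$. A full schedule is a demanding period for the module of level $0$. By Lemma~\ref{lem:demand}, it contains $(\sqrt L/4)^J=n^{\Omega(J)}$ disjoint demanding periods for modules of level $J$, and each contains a move.
\end{proof}

\section{Decomposing minor-free DAGs}\label{sec:decomp}

The DAG $G^*$ is hard because many successive stretches of one path each visit most of the graph. We show that, once a few vertices are deleted, a minor-free DAG cannot behave in this way.

Throughout this section, $G=(V,E)$ is a $K_t$-minor-free DAG, $t\ge3$, and $|V|+|E|\le\Delta^2$. Trees and paths are undirected. A \emph{root path} of a rooted tree joins the root to a vertex of the tree. A tree in $G$ is \emph{light} if the degrees in $G$ along each root path sum to at most $\Delta$.

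\begin{lemma}\label{lem:trees}
For each $I\subseteq V$ there are disjoint light trees in $G[I]$ and a set $X_I\subseteq I$ such that every component of $G[I\setminus X_I]$ has all its vertices in one tree. The set $X_I$ contains all vertices of $I$ of degree above $\Delta$, and $|X_I|\le(2\mu+1)\sum_{v\in I}\deg(v)/\Delta$.
\end{lemma}
\begin{proof}
Give each edge $uv$ of $G[I]$ length $\deg(u)+\deg(v)$, and apply (F3) with $D=\Delta$. Put $v$ in $X_I$ if $\deg(v)>\Delta$ or if the ball of radius $2\deg(v)$ about $v$ meets two parts. The expected size of $X_I$ obeys the bound, so some outcome does. An edge between two parts has an endpoint of larger or equal degree, and that endpoint is in $X_I$. Take a shortest-path tree in each part, discarding single vertices of degree above $\Delta$. These trees are light.
\end{proof}

Next we find a cheap metric in which a given set is spread out while almost all trees are short. For $x:V\cup E\to\mathbb R_{\ge0}$, let $x(P)$ be the sum of $x$ over the vertices and edges of a path $P$. The \emph{metric of $x$} gives the edge $uv$ length $x(uv)+(x(u)+x(v))/2$.

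\begin{lemma}\label{lem:metric}
For each $t$ and $0<w\le1$ there is $\kappa$ with the following property. Given disjoint light trees and a set $Y\subseteq V$ with $|Y|\ge36t^4\Delta$, there is $x$ such that:
\begin{itemize}
\item[(a)] $\sum_{\omega\in V\cup E}x(\omega)\le\kappa\Delta$;
\item[(b)] every ball of radius $1/2$ contains fewer than $2|Y|/3$ vertices of $Y$;
\item[(c)] in all but at most $\kappa$ trees, every root path $P$ has $x(P)\le w$.
\end{itemize}
\end{lemma}
\begin{proof}
A \emph{fan} $F$ consists of a center, a set $Y_F\subseteq Y$ with $|Y_F|\ge2|Y|/3$, and a path from the center to each vertex of $Y_F$. For an edge $e$, let $f_F(e)$ be the number of these paths through $e$, divided by $|Y|$. For a vertex, let $f_F(v)=\frac12\sum_{e\ni v}f_F(e)$. Then $\sum_\omega f_F(\omega)x(\omega)$ is the total length of the paths, divided by $|Y|$.

Put $s=(152t^2/w)^2$. Let $\Phi$ be the minimum of
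\[
\sum_\omega x(\omega)+\Delta\Bigl(s\theta+\sum_\tau\theta_\tau\Bigr)
\]
over nonnegative $x,\theta,\theta_\tau$, subject to $\sum_\omega f_F(\omega)x(\omega)\ge1$ for every fan $F$, and $x(P)\le\theta+\theta_\tau$ for every root path $P$ of every tree $\tau$. This linear program is feasible, and its fan constraints imply (b). We prove that
\begin{equation}\label{eq:phi}
\Phi\le76t^2\sqrt s\,\Delta.
\end{equation}
This gives (a). It also gives $\theta\le w/2$, and $\theta_\tau\le w/2$ for all but $2\Phi/(w\Delta)$ trees, which is (c).

Assume $\Phi>0$. Duality gives nonnegative weights $\pi_F$ on fans and $\lambda_P$ on root paths with
\[
\sum_F\pi_F=\Phi,\qquad \sum_F\pi_Ff_F(\omega)\le1+\lambda(\omega),\qquad \sum_P\lambda_P\le s\Delta,\qquad \lambda_\tau\le\Delta.
\]
Here $\lambda(\omega)$ is the total weight of the root paths that contain $\omega$, and $\lambda_\tau$ is the total weight of the root paths of $\tau$. Since the trees are light,
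\begin{equation}\label{eq:light}
\sum_v\lambda(v)\deg(v)\le s\Delta^2,\qquad \sum_\tau\lambda_\tau^2\le s\Delta^2.
\end{equation}

\emph{Step 1: a partition into connected cells.} For $Q\subseteq V$, let $\out(Q)$ be the sum of $\sum_F\pi_Ff_F(e)$ over the edges $e$ with exactly one endpoint in $Q$. Note that $\out(\{v\})\le2(1+\lambda(v))$. Each vertex with $\lambda(v)<1$ is a cell by itself, with $\out\le4$.

Give any other vertex \emph{rank} $j$ if $2^j\le\lambda(v)<2^{j+1}$. In a tree, $\lambda(v)$ is at least the sum of $\lambda$ over the children of $v$, so at most one child has the rank of $v$. The vertices of rank $j$ in $\tau$ thus form maximal downward paths, which we call \emph{chains}. No root path meets two chains of rank $j$, so there are at most $\lambda_\tau/2^j$ of them.

Cut each chain $Z$ of rank $j$ greedily into cells. The next cell is the longest initial segment of total degree at most $2^j$, or a single vertex if there is no such segment. Two consecutive cells have total degree above $2^j$. So $Z$ yields at most $1+2\deg(Z)/2^j$ cells, where $\deg(Z)$ is its total degree.

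Each of these cells has $\out(Q)\le6\cdot2^j$. This is clear for a single vertex. A longer cell has at most $2^j$ boundary edges. Their $\lambda$-values sum to at most $4\cdot2^j$, because a root path that meets the cell contains its top vertex and at most two boundary edges. Every cell has at most $\Delta$ vertices. By~\eqref{eq:light},
\[
\sum_Q\out(Q)^2\le16\Delta^2+36\sum_\tau\sum_{2^j\le\lambda_\tau}2^j\lambda_\tau+72\sum_v\lambda(v)\deg(v)\le160s\Delta^2.
\]

Draw a fan $F$ with probability $\pi_F/\Phi$, and draw $y$ uniformly from $Y$. Let $q(Q)$ be the probability that $y\in Y_F$ and the path to $y$ meets the cell $Q$. Such a path ends in $Q$ or uses a boundary edge of $Q$. Thus $q(Q)\le|Q\cap Y|/|Y|+\out(Q)/\Phi$, and
\begin{equation}\label{eq:q}
\sum_Qq(Q)^2\le\frac{2\Delta}{|Y|}+\frac{320s\Delta^2}{\Phi^2}\le\frac1{18t^4}+\frac{320s\Delta^2}{\Phi^2}.
\end{equation}

\emph{Step 2: a clique minor.} Draw independent fans $F_1,\dots,F_t$. For each pair $\{i,j\}$, draw $y_{ij}=y_{ji}$ uniformly and independently from $Y_{F_i}\cap Y_{F_j}$, a set of size at least $|Y|/3$. Let $P_{ij}$ be the path of $F_i$ to $y_{ij}$.

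Suppose $i\ne k$ and $\{i,j\}\ne\{k,l\}$. Given the fans, $y_{ij}$ and $y_{kl}$ are independent. The fans $F_i$ and $F_k$ are also independent. So $P_{ij}$ and $P_{kl}$ meet a common cell with probability at most $9\sum_Qq(Q)^2$. If $\sum_Qq(Q)^2<1/(9t^4)$, then in some outcome no such pair meets a common cell.

Contract the cells, so that the paths become walks. For $i<j$, shorten $P_{ji}$ so that it stops just before it first reaches $P_{ij}$. It remains nonempty: its first vertex lies on $P_{jk}$ for a third index $k$, and that walk avoids $P_{ij}$. The $t$ sets $\bigcup_{j\ne i}P_{ij}$ are now connected, disjoint and pairwise adjacent. They form a $K_t$ minor, a contradiction.

Hence $\sum_Qq(Q)^2\ge1/(9t^4)$. With~\eqref{eq:q}, this gives $\Phi^2\le5760t^4s\Delta^2$, and~\eqref{eq:phi} follows.
\end{proof}

We round this metric to two regions that barely overlap.

\begin{lemma}\label{lem:regions}
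For each $t$ and $0<\delta<1$ there is $\kappa_0\ge1$ with the following property. Given disjoint light trees and sets $U,Y\subseteq V$, there are $B_1,B_2\subseteq V$ such that, for $i=1,2$:
\begin{itemize}
\item[(a)] $|\Gamma(B_i)|\le\kappa_0\Delta$;
\item[(b)] $|B_i\cap Y|\le\max\{4|Y|/5,\kappa_0\Delta\}$;
\item[(c)] $|B_1\cap B_2\cap U|\le\delta|U|$;
\item[(d)] all but at most $\kappa_0$ trees lie entirely in $B_1$ or entirely in $B_2$.
\end{itemize}
\end{lemma}
\begin{proof}
If $|Y|<36t^4\Delta$, take $B_1=V$ and $B_2=\emptyset$. Otherwise put $\eta=1/(20\mu)$ and $w=\eta/(6\lceil1/\delta\rceil)$, and take $x$ and $\kappa$ from Lemma~\ref{lem:metric}.

By (F3) with $D=1/2$, there is a partition in which, for nine tenths of the vertices of $Y$, the ball of radius $\eta$ lies within one part. Each part has less than $2/3$ of $Y$, so some union of parts has between $1/3$ and $2/3$ of $Y$. We obtain sets $Y_1,Y_2\subseteq Y$, each of size at least $|Y|/5$, at distance greater than $\eta$. Let $\varphi(v)$ be the distance from $v$ to $Y_1$, possibly infinite.

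The interval $(0,\eta)$ contains $\lceil1/\delta\rceil$ disjoint open intervals of length $6w$. One of them, $(z,z+6w)$, contains $\varphi(u)$ for at most $\delta|U|$ vertices $u\in U$. For $a_1\in(z,z+2w)$ and $a_2\in(z+4w,z+6w)$, put
\[
B_1=\{v:\varphi(v)-x(v)/2>a_1\},\qquad B_2=\{v:\varphi(v)+x(v)/2<a_2\}.
\]
Then (c) holds. So does (b), since $B_i$ avoids $Y_i$.

If $u\in\Gamma(B_1)$ has the neighbor $v\in B_1$, then
\[
\varphi(u)-x(u)/2\le a_1<\varphi(v)-x(v)/2\le\varphi(u)+x(u)/2+x(uv).
\]
So $u\in\Gamma(B_1)$ only when $a_1$ lies in an interval of length $x(u)+\sum_{e\ni u}x(e)$. These lengths sum to at most $2\kappa\Delta$, so some $a_1$ gives $|\Gamma(B_1)|\le\kappa\Delta/w$. The argument for $B_2$ is symmetric.

Finally, take a tree with root $r$ in which every root path has $x(P)\le w$. Each of its vertices satisfies $|\varphi(v)-\varphi(r)|+x(v)/2\le w$, unless $\varphi$ is infinite on the whole tree. The tree lies in $B_1$ if $\varphi(r)\ge z+3w$, and in $B_2$ otherwise.
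\end{proof}

Fix an integer $k\ge2$. Call a DAG \emph{$(b,\rho)$-divisible} if each of its induced sub-DAGs $H$ has an overlapping decomposition with budget $b$ in which
\begin{equation}\label{eq:divisible}
M\le\rho^{8k},\qquad |A_i|\le\max\{|H|/\rho^k,\,b\},\qquad \sum_i|A_i|\le\rho^3|H|.
\end{equation}

\begin{theorem}[Decomposition of minor-free DAGs]\label{thm:decomp}
For each $t$ and $k$ there is $\kappa$ with the following property. Let $h\ge1$ and $\rho\ge4$ be integers with $\rho^h\ge|V|$ and $\rho\ge\kappa(8k\log\rho)^h$. Then there is a set $X$ with $|X|\le\kappa h|V|/\Delta$ such that $G-X$ is $(\kappa\Delta,\rho)$-divisible.
\end{theorem}
\begin{proof}
Fix a topological order. For $0\le\ell\le h$, cut it into consecutive \emph{slices of level $\ell$}, each with $\rho^{h-\ell}$ vertices except perhaps the last. Apply Lemma~\ref{lem:trees} to every slice of level below $h$, and let $X$ be the union of the sets $X_I$. By (F2), $|X|=O_t(h|V|/\Delta)$. The trees of one level are disjoint and cover $V\setminus X$.

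Fix $U\subseteq V\setminus X$. Take $\kappa_0$ from Lemma~\ref{lem:regions} with $\delta=1/(11k)$, and let $\kappa\ge10\kappa_0$. Put $J=2\lceil\log_{5/4}\rho^k\rceil$. Then $J\le7k\log\rho$, so
\[
2^J\le\rho^{7k},\qquad(1+\delta)^J\le\rho,\qquad\kappa_0(J+1)^h\le\rho.
\]

\emph{The recursion.} A call has parameters $(A,C,\ell,j)$ with $C\subseteq A\cap U$. The first call is $(V,U,0,0)$. A call is \emph{final} if $j=J$ or $\ell=h$.

Any other call applies Lemma~\ref{lem:regions} to $G$ and the trees of level $\ell$. It uses $A\cap U$ in the role of $U$. In the role of $Y$ it uses $A\cap U$ if $j$ is even, and $\Gamma(A)$ if $j$ is odd. Let $C'$ consist of the vertices of $C$ whose tree lies in $B_1$, let $C''$ consist of the remaining ones whose tree lies in $B_2$, and let $C'''$ be the rest. The call makes two \emph{splitting} calls and one \emph{refining} call:
\[
(A\cap B_1,C',\ell,j+1),\qquad(A\cap B_2,C'',\ell,j+1),\qquad(A,C''',\ell+1,j).
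\]

Every call has three properties.
\begin{itemize}
\item $C$ meets at most $\kappa_0\rho$ slices of level $\ell$. Indeed, $C'''$ lies in at most $\kappa_0$ trees, and each slice splits into at most $\rho$ slices of the next level.

\item $|\Gamma(A)|\le9\kappa_0\Delta$ for even $j$, and $|\Gamma(A)|\le10\kappa_0\Delta$ for odd $j$. This follows from $\Gamma(A\cap B)\subseteq(\Gamma(A)\cap B)\cup\Gamma(B)$ and parts (a) and (b) of the lemma.

\item $|A\cap U|\le\max\{(4/5)^{\lceil j/2\rceil}|U|,\kappa_0\Delta\}$, by part (b).
\end{itemize}

\emph{The batches.} For each final call and each slice $I$ of its level that meets $C$, create the batch $C\cap I$. The batches partition $U$. Order them by the first vertex of their slices, breaking ties arbitrarily.

Consider an edge $(u,v)$ of $G[U]$ between different batches, and the last call whose set $C$ contains both $u$ and $v$. If this call is final, $u$ and $v$ lie in different slices of its level. If it is not, they lie in different trees of its level. Since $u,v\notin X$, they again lie in different slices. The slices of their batches are contained in these two slices, so the batch of $u$ comes first.

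If the batch $C_i$ comes from a call with $j=J$, put $A_i=A\cap(C_1\cup\dots\cup C_i)$. A predecessor in $G[U]$ of a vertex of $A_i$ lies in $A_i$ or in $\Gamma(A)$. If the call has $\ell=h$, then $C_i$ is a single vertex of degree at most $\Delta$, and we put $A_i=C_i$. In both cases the budget and the bound on $|A_i|$ in~\eqref{eq:divisible} hold.

\emph{Counting.} The \emph{type} of a final call is the sequence of steps, splitting or refining, that leads to it. A type is determined by the values of $j$ at its at most $h$ refining steps, so there are at most $(J+1)^h$ types. Each type has at most $2^J$ calls. By part (c) of the lemma, their sets $A\cap U$ have total size at most $(1+\delta)^J|U|$. Each final call creates at most $\kappa_0\rho$ batches. Therefore $M\le\rho^{7k+2}\le\rho^{8k}$ and $\sum_i|A_i|\le\rho^3|U|$.
\end{proof}

\section{From decompositions to schedules in optimal space}

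Recursing on Theorem~\ref{thm:decomp} alone would add $\Theta(\sqrt n)$ pebbles at every level. We therefore use the decomposition only to compute a finer separator, in batches. The inputs of each batch are recomputed from the smaller pieces that this separator leaves. The pieces shrink so quickly that the space of all phases has a convergent sum.

\begin{theorem}[Minor-free DAGs]\label{thm:minor}
For each $t$ and $\varepsilon>0$ there is $C$ such that, for $C\sqrt n\le S\le n$, every $K_t$-minor-free DAG with $n$ vertices and maximum in-degree $d$ has a clean schedule of space at most $S+d$ and time at most $Cn^{2+\varepsilon}/S$.
\end{theorem}
\begin{proof}
Constants depend on $t$ and $\varepsilon$. We may assume that $n$ is large, since otherwise the range of $S$ is empty for large $C$. Fix an integer $k\ge\max\{2,34/\varepsilon\}$, and take $\kappa$ from Theorem~\ref{thm:decomp}. By (F2) there is $c$ such that each sub-DAG $H$ has at most $c|H|$ vertices and edges in total. Let $\sqrt{cn}\le\Delta\le n$. For $p\ge1$ put
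\[
n_p=4n\,2^{-(3/2)^p},\qquad h_p=k^2p^2,\qquad\rho_p=\lceil n^{1/h_p}\rceil,\qquad b_1=\kappa\Delta,\qquad b_{p+1}=\kappa\sqrt{cn_p}.
\]
Let $p^*=O(\log\log n)$ be the first index with $n_{p^*}\le\sqrt n$. For $p\le p^*$ we have $\log\rho_p=\Omega(\log n/(\log\log n)^2)$. So $h_p$ and $\rho_p$ satisfy the conditions of Theorem~\ref{thm:decomp}, and $\rho_p\le n^{2/h_p}$.

Call an induced sub-DAG \emph{$p$-ready} if it has at most $n_p$ vertices and is $(b_p,\rho_p)$-divisible. This property passes to induced sub-DAGs.

Let $p<p^*$ and let $H$ be $p$-ready. Apply (F1) with $r=n_{p+1}$, and apply Theorem~\ref{thm:decomp} to $H$ with parameters $\sqrt{cn_p}$, $h_{p+1}$ and $\rho_{p+1}$. Together they give a set $X$ such that every component of $H-X$ is $(p+1)$-ready. Its size is at most
\[
\xi_p=O\bigl(n_p/\sqrt{n_{p+1}}+h_{p+1}\sqrt{n_p}\bigr)=O\bigl(p^2\,2^{-(3/2)^p/4}\sqrt n\bigr).
\]
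Define
\[
\sigma_{p^*}=\sqrt n,\qquad\sigma_p=\sigma_{p+1}+(h_p+1)(b_p+\xi_p),\qquad\Pi_p=\prod_{q=p}^{p^*-1}\rho_q^{9k}.
\]
We claim that every $p$-ready $H$ has a clean schedule of space at most $\sigma_p$ and time at most $2|H|^{1+4/k}\Pi_p$.

The proof is by downward induction on $p$. For $p=p^*$ the trivial schedule works. For $p<p^*$, write $\rho=\rho_p$ and $b=b_p$. We show by induction on $j\le h_p$ that, if $|H|\le\max\{\rho^{kj},b\}$, then the time bound is attained in space $\sigma_{p+1}+b+j(b+\xi_p)$. The case $j=h_p$ is the claim.

If $|H|\le b$, use the trivial schedule. Otherwise $j\ge1$. Take the set $X$ above and a decomposition of $H$ that satisfies~\eqref{eq:divisible}. Pebbling the components of $H-X$ one after another takes space $\sigma_{p+1}$ and time
\[
T_0\le2|H|^{1+4/k}\Pi_{p+1}.
\]
Each $H[A_i]$ falls under the case $j-1$, and its time satisfies
\[
T_i\le2|A_i|\,|H|^{4/k}\rho^{-4}\,\Pi_p.
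\]
This follows by induction if $|A_i|\le|H|/\rho^k$. If $|A_i|\le b$, it holds for the trivial schedule, because $\Pi_p\ge\rho^4$. Lemma~\ref{lem:compose} now gives the required space, and time
\[
4\rho^{8k}T_0+2\sum_iT_i\le\bigl(4\rho^{-k}+2\rho^{-1}\bigr)\cdot2|H|^{1+4/k}\Pi_p\le2|H|^{1+4/k}\Pi_p.
\]
This proves the claim.

The series defining $\sigma_1$ converges, so $\sigma_1=O(\Delta)$. Also $\Pi_1\le n^{(18/k)\sum_pp^{-2}}\le n^{30/k}$. Theorem~\ref{thm:decomp}, applied to the whole DAG $G$ with $\Delta$, $h_1$ and $\rho_1$, gives a set $W$ of size $O(n/\Delta)$ such that $G-W$ is $1$-ready. So $G-W$ has a clean schedule of space $O(\Delta)$ and time $2n^{1+\varepsilon}$.

By Lemma~\ref{lem:challenging}, $G$ has one of space at most $C'\Delta+d$, for a constant $C'\ge1$, and time $O(n^{2+\varepsilon}/\Delta)$. Take $\Delta=S/C'$.
\end{proof}

The space cannot be lowered below $\Omega(\sqrt n+d)$, even for planar DAGs~\cite{Cook}. The time is nearly optimal by an argument in the style of the bound for permutation graphs in~\cite{LenT}.

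\begin{theorem}[Lower bound for planar DAGs]\label{thm:snake}
For integers $1\le S\le n/4$, some planar DAG with at most $n$ vertices and in-degree $2$ requires at least $n^2/(32S)$ moves in every full schedule of space at most $S$.
\end{theorem}
\begin{proof}
Take a grid with $2S$ columns and $r=\lfloor n/(2S)\rfloor\ge n/(4S)$ rows. Direct the columns upwards and the rows alternately left and right. A Hamiltonian path runs through the rows in order, so they are first pebbled in disjoint periods. At the start of the period of row $i$, at least $S$ columns are pebble-free. By (P), the lowest $i$ vertices of each are pebbled during that period. The total is at least $Sr^2/2$.
\end{proof}

In particular, the worst-case time for planar DAGs of bounded in-degree is $n^{2+o(1)}/S$ whenever $S\le n/4$ and $S/\sqrt n\to\infty$.

\section{Comparison with previous results}

For planar DAGs, the polynomial-time schedule of Lipton and Tarjan~\cite{LT} uses $O(n^{2/3}+d)$ pebbles and $O(n^{5/3})$ moves. Theorem~\ref{thm:minor} needs $O(n^{4/3+\varepsilon})$ moves at that space. With $O(\sqrt n)+d$ pebbles, the space of~\cite{BD}, it needs $O(n^{3/2+\varepsilon})$ moves.

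Theorem~\ref{thm:sepupper} is a routine refinement of the recursion in~\cite{LT,BD}. The new point is that Theorem~\ref{thm:seplower} matches it. Superpolynomial tradeoffs were known for general DAGs~\cite{LenT} and for DAGs of small pebbling number~\cite{CS}. Theorem~\ref{thm:seplower} gives one whose space exceeds the separator bound of the graph, by any factor $n^{o(1)}$. For treewidth $w$, Kumar et al.~\cite{Kumar} gave a related divide-and-conquer upper bound, with $O(w\log n)$ stored values and $n^{O(\log w)}$ operations for $w\ge2$ and bounded in-degree.

Several ideas in Section~\ref{sec:decomp} are borrowed. Bounding a flow by sampling a minor from it is due to Biswal, Lee and Rao~\cite{BLR}. Rounding a metric through a padded partition and level sets follows~\cite{Rab,FHL}. Balancing boundary size as well as region size goes back to the divisions of Frederickson~\cite{Fred}. What we add is the requirement that almost all of a given family of light trees stay whole, and its use on slices of a topological order.

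\section{An application to DAGs with bounded genus}

\begin{corollary}
For each $\varepsilon>0$, every DAG with $n$ vertices, genus $g\ge1$ and maximum in-degree $d$ has a clean schedule of space $O(\sqrt{gn}+d)$ and time $O(n^{5/2+\varepsilon})$. The constants depend only on $\varepsilon$.
\end{corollary}
\begin{proof}
Deleting a set $W$ of $O(\sqrt{gn})$ vertices leaves a planar DAG~\cite{DV}. Pebble it by Theorem~\ref{thm:minor} with $t=5$ and the least allowed $S$, or trivially if it is too small for the theorem to apply. Then apply Lemma~\ref{lem:challenging}, using $|W|\le n$.
\end{proof}

\section{Conclusion}

For DAGs of bounded in-degree, separators of size $O(n^\alpha)$ guarantee a schedule in space $O(n^\alpha)$, and its worst-case time is $n^{\Theta(\log\log n)}$. An excluded minor guarantees space $O(\sqrt n)$ and time $O(n^{3/2+\varepsilon})$ together. The two behaviors already separate planar from 1-planar DAGs.

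Our theorems concern the existence of schedules, and we have not analyzed the cost of constructing them. We also leave open whether planar DAGs of bounded in-degree admit time $n^{3/2+o(1)}$ with $C\sqrt n$ pebbles for one fixed constant $C$.

\end{document}
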